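\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Lw}{\mathcal{L}_\omega}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Over-relaxation without consistent ordering and the preconditioned SOR--PIA for cubic B-spline curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bidiagonal preconditioner of Liu, Qiu and Zhang turns the cubic B-spline collocation matrix, up to signs, into an M-matrix with one subdiagonal and two superdiagonals. This matrix is neither symmetric nor cyclic, so the classical theory of successive over-relaxation (SOR) does not say how far it may be over-relaxed. We determine the exact worst-case SOR spectral radius of the M-matrices with this band, for every relaxation factor $\omega>0$ and every Jacobi spectral radius $\mu$. It is the larger of Young's $2$-cyclic value and Varga's $3$-cyclic value. This gives the sharp convergence interval $0<\omega<(2+\mu)/(1+\mu)$ for the class, and a minimax relaxation factor. The analogous statement is false for three or more superdiagonals. The preconditioned SOR--PIA converges for all knots if $0<\omega\le1.7$ and diverges for some knots if $\omega\ge1.8$. Young's factor, which had been proposed as optimal for this method, can make it diverge.
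\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

A geometric iterative method finds an interpolating curve by repeatedly moving the control points along the current interpolation errors (\cite{Survey}). Its basic form is the progressive iterative approximation (PIA), whose convergence for non-uniform cubic B-splines was proved in \cite{Lin2004}. The PIA is Richardson's iteration for a tridiagonal collocation matrix $B$, and its faster variants are the Jacobi, Gauss--Seidel and SOR iterations for the same matrix.

Liu, Qiu and Zhang \cite{LQZ} proposed to apply these iterations to $QB$, where $Q=I+S$ is a bidiagonal preconditioner of the type introduced in \cite{GJS}. They showed that $QB$ is an M-matrix up to signs, so that its Jacobi spectral radius $\mu$ is below $1$. For the SOR variant they adopted Young's factor
\begin{equation}\label{young}
\omega_Y(\mu)=\frac{2}{1+\sqrt{1-\mu^2}},
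\end{equation}
and stated that it gives convergence at the best rate \cite[Theorem 6]{LQZ}.

However, $Q$ creates a second superdiagonal without removing the first, and the graph of $QB$ has cycles of both lengths $2$ and $3$. Young's theory \cite{Young} needs a consistently ordered $2$-cyclic matrix. Varga's extension \cite{Varga59}, and the exact convergence domains found in \cite{NPV,HLV}, need a consistently ordered $p$-cyclic one. The results for symmetric matrices do not apply either. Gemignani and Poloni \cite{GP} compared Gauss--Seidel type splittings of Hessenberg M-matrices, and examined over-relaxation by experiment. The best result known to us that covers $QB$ is Kahan's interval $0<\omega<2/(1+\mu)$ for M-matrices (\cite{Kahan,BP}), which leaves no room for over-relaxation as $\mu\to1$.

We therefore ask what becomes of SOR when cycles of lengths $2$ and $3$ are mixed in this way. For M-matrices with the band of $QB$, we prove that a mixture is never worse than the worse of the two pure cases with the same $\mu$. In particular, the interval $0<\omega<(2+\mu)/(1+\mu)$, known from \cite{NPV} in the $3$-cyclic case, is valid for the whole class, and every $\omega\in(0,3/2]$ is safe. This principle is special to the band of $QB$, since it fails with a third superdiagonal. For spline matrices we enlarge the safe range to $(0,1.7]$. We also give knots for which \eqref{young} diverges and for which no factor makes the preconditioned method as fast as the optimal unpreconditioned SOR--PIA.

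Section \ref{sec2} recalls the method and the classical results that we need. Section \ref{sec3} develops the theory for banded M-matrices and applies it to splines. Section \ref{sec4} evaluates the bounds, and Section \ref{sec5} concludes.

\section{Related work}\label{sec2}
\subsection{The preconditioned SOR--PIA}

Let $t_1<\dots<t_n$, $n\ge5$, be the parameters of the data points. They also serve as knots, with fourfold end knots. Put $h_i=t_{i+1}-t_i$ for $1\le i\le n-1$, and $h_0=h_n=0$. The collocation matrix $B$ of \cite{LQZ} is tridiagonal, nonnegative and has row sums $1$. Its first and last rows are those of the identity, and for $2\le i\le n-1$,
\begin{equation}\label{entries}
B_{i,i-1}=\frac{h_i^2}{(h_{i-1}+h_i)(h_{i-2}+h_{i-1}+h_i)},\qquad
B_{i,i+1}=\frac{h_{i-1}^2}{(h_{i-1}+h_i)(h_{i-1}+h_i+h_{i+1})}.
\end{equation}
The preconditioner is $Q=I+S$, where $S_{i,i+1}=-B_{i,i+1}$ and all other entries of $S$ vanish.

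Split a matrix with nonzero diagonal entries as $A=D_A-L_A-U_A$, where $D_A$ is diagonal, $L_A$ is strictly lower triangular and $U_A$ is strictly upper triangular. Set
$$
J_A=D_A^{-1}(L_A+U_A),\qquad \mu(A)=\rho(J_A),\qquad
\Lw(A)=(D_A-\omega L_A)^{-1}\big((1-\omega)D_A+\omega U_A\big).
$$
Throughout, $\omega>0$. We say that SOR converges if $\rho(\Lw(A))<1$ and diverges if $\rho(\Lw(A))>1$. The SOR--PIA and the preconditioned SOR--PIA (PSOR--PIA) have the iteration matrices $\Lw(B)$ and $\Lw(QB)$, respectively.

\subsection{Classical results on SOR}

\begin{definition}
$\mathcal Z(l,q)$ is the set of real square matrices, of any order, with positive diagonal entries, nonpositive off-diagonal entries, and $A_{ij}=0$ unless $-l\le j-i\le q$. The nonsingular M-matrices in this set form $\mathcal M(l,q)$.
\end{definition}

\begin{lem}[\cite{BP}]\label{lemM}
For $A\in\mathcal Z(l,q)$ the following are equivalent: $A\in\mathcal M(l,q)$; $\mu(A)<1$; all leading principal minors of $A$ are positive; $A\boldsymbol v>0$ for some $\boldsymbol v>0$. These properties persist when off-diagonal entries are moved towards zero.
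\end{lem}

\begin{lem}[\cite{Young,Kahan,BP}]\label{lemSOR}
\emph{(i)} $\rho(\Lw(A))\ge|\omega-1|$.
\emph{(ii)} If $A$ is a nonsingular M-matrix, then SOR converges for $0<\omega<2/(1+\mu(A))$.
\emph{(iii)} If $A$ is tridiagonal, $J_A$ has real eigenvalues and $\mu(A)<1$, then $\rho(\Lw(A))$ is smallest at $\omega=\omega_Y(\mu(A))$, where it equals $\omega-1$.
\end{lem}

For a consistently ordered $k$-cyclic matrix, the Jacobi eigenvalues $\mu$ and the SOR eigenvalues $\lambda$ are related by (\cite{Young,Varga59})
\begin{equation}\label{YV}
(\lambda+\omega-1)^k=\omega^k\mu^k\lambda^{k-1}.
\end{equation}
We write $\rho_k(\omega,\mu)$ for the largest modulus of a root of \eqref{YV}. For $0\le\mu<1$ it is below $1$ when $0<\omega<k/(k-1)$ (\cite{Varga59}). We shall also use one of the Schur--Cohn conditions, which were applied to \eqref{YV} in \cite{HLV}.

\begin{lem}\label{lemcubic}
Let $c>-1$ and $\alpha,\beta\in\mathbb R$, and put
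$$\Phi(c;\alpha,\beta)=(1-c)^3+\alpha c(1-c)-\beta c^3 .$$
If all roots of $(z+c)^3-\alpha(1+c)^2z(z+c)-\beta(1+c)^3z^2$ lie in the open unit disc, then $\Phi>0$. If they lie in the closed unit disc, then $\Phi\ge0$.
\end{lem}
\begin{proof}
The roots of $z^3+a_2z^2+a_1z+a_0$ satisfy $\prod_{i<j}(1-z_iz_j)=1-a_1+a_0a_2-a_0^2$. For our cubic this equals $(1+c)^3\Phi$. The product has the stated sign because nonreal roots are conjugate.
\end{proof}

\section{Over-relaxation of the preconditioned method}\label{sec3}
\subsection{Cycle weights}

Let $A\in\mathcal Z(1,q)$ have order $N$, and put $J=J_A$ and $p=q+1$. For $i<j$ we call
$$g_{ij}=J_{ij}\,J_{j,j-1}J_{j-1,j-2}\cdots J_{i+1,i}\ge0$$
a \emph{cycle weight} of length $j-i+1$. Any nonnegative weights of length at most $p$ can be prescribed, by taking $J_{i+1,i}=1$ and $J_{ij}=g_{ij}$. For $\boldsymbol w=(w_2,\dots,w_p)$ define
\begin{equation}\label{rec}
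P_j(\boldsymbol w)=P_{j-1}(\boldsymbol w)-\sum_{k=2}^{p}g_{j-k+1,j}\,w_k\,P_{j-k}(\boldsymbol w),\qquad 1\le j\le N,
\end{equation}
where $P_j=1$ for $j\le0$ and $g_{ij}=0$ for $i\le0$. This is the expansion of a Hessenberg determinant along its last column. Thus $P_j(\boldsymbol w)$ is the $j$th leading principal minor of $I-J$ after the $(k-1)$th superdiagonal has been multiplied by $w_k$ for each $k$. The same expansion of $\det((\lambda+\omega-1)D_A-\omega\lambda L_A-\omega U_A)$ gives, for $\lambda\ne1-\omega$,
\begin{equation}\label{char}
\det(\lambda I-\Lw(A))=(\lambda+\omega-1)^NP_N(\boldsymbol w(\lambda)),\qquad
w_k(\lambda)=\frac{\omega^k\lambda^{k-1}}{(\lambda+\omega-1)^k}.
\end{equation}

\begin{definition}
A positive vector $\boldsymbol x=(x_2,\dots,x_p)$ is \emph{admissible} for $A$ if $P_j(\boldsymbol x)>0$ for all $j\le N$.
\end{definition}

By Lemma \ref{lemM}, admissibility persists when cycle weights are decreased, and $(\nu^{-2},\dots,\nu^{-p})$ with $\nu>0$ is admissible if and only if $\nu>\mu(A)$.

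Let $\boldsymbol x$ be admissible, let $z_2,\dots,z_p\in\mathbb C$, and set
$$
v_j=\frac{P_j(x_2z_2,\dots,x_pz_p)}{P_j(\boldsymbol x)},\qquad
f_{jk}=\frac{g_{j-k+1,j}\,x_kP_{j-k}(\boldsymbol x)}{P_j(\boldsymbol x)}\ge0 .
$$
Since $P_{j-1}(\boldsymbol x)/P_j(\boldsymbol x)=1+\sum_kf_{jk}$, the recurrence \eqref{rec} becomes
\begin{equation}\label{vrec}
v_j=v_{j-1}+\sum_{k=2}^pf_{jk}\,(v_{j-1}-z_kv_{j-k}),\qquad v_j=1\ \text{ for } j\le0 .
\end{equation}

\subsection{Location of the eigenvalues}

In this subsection $q=2$. Consider the parallelogram
$$\Pi(z_2,z_3)=\{\alpha\sqrt{z_2}+\beta\sqrt{z_3}:\ \alpha,\beta\in\mathbb R,\ |\alpha|+|\beta|\le1\},$$
which does not depend on the choice of the square roots. The next proof borrows two ideas. The half-plane estimate is the one behind the parabola theorem for continued fractions (\cite{JT}). The simultaneous induction on two ratios is modelled on arguments for matchings and claw-free graphs (\cite{HL,CS}).

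\begin{lem}\label{lempar}
Let $\boldsymbol x$ be admissible for $A\in\mathcal Z(1,2)$. If $1\notin\Pi(z_2,z_3)$, then $P_N(x_2z_2,x_3z_3)\ne0$.
\end{lem}
\begin{proof}
The set $\Pi$ is compact, convex and symmetric about $0$. Hence there is a real linear functional $\ell(\zeta)=\re(b\zeta)$ with $\ell(1)=1$ and $|\ell(\sqrt{z_k})|\le1$ for $k=2,3$. If $\ell(Z)\ge1$, then $1/(bZ)$ lies in the closed disc with centre $\frac12$ and radius $\frac12$. Therefore
\begin{equation}\label{half}
\ell(Z)\ge1\quad\Longrightarrow\quad
\ell\Big(\frac{z_k}{Z}\Big)=\re\frac{b^2z_k}{bZ}\le\frac{\re(b^2z_k)+|b^2z_k|}{2}=\ell(\sqrt{z_k})^2\le1 .
\end{equation}
We claim that $\ell(v_j/v_{j-1})\ge1$ and $\ell(v_j/v_{j-2})\ge1$ for all $j\le N$, so that no $v_j$ vanishes. This is clear for $j\le0$. Suppose that it holds for the indices below $j$, and put $Z=v_{j-1}/v_{j-2}$. By \eqref{vrec},
\begin{align*}
\frac{v_j}{v_{j-1}}&=1+f_{j2}\Big(1-\frac{z_2}{Z}\Big)+f_{j3}\Big(1-\frac{z_3}{v_{j-1}/v_{j-3}}\Big),\\
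\frac{v_j}{v_{j-2}}&=Z+f_{j2}\Big(Z-\frac{z_2}{1}\Big)+f_{j3}\Big(Z-\frac{z_3}{v_{j-2}/v_{j-3}}\Big).
\end{align*}
By \eqref{half}, $\ell$ is nonnegative on all four brackets, which proves the claim.
\end{proof}

This gives an eigenvalue relation which contains \eqref{YV} with $k=2$ and $k=3$ as the cases $(\alpha,\beta)=(\pm1,0)$ and $(0,\pm1)$.

\begin{theorem}\label{thmregion}
Let $\omega,\mu>0$ and $\lambda\ne1-\omega$. Then $\lambda$ lies in the closure of the union of the spectra of $\Lw(A)$, taken over all $A\in\mathcal Z(1,2)$ with $\mu(A)\le\mu$, if and only if
\begin{equation}\label{relation}
\alpha\sqrt{\frac{\omega^2\mu^2\lambda}{(\lambda+\omega-1)^2}}+\beta\sqrt{\frac{\omega^3\mu^3\lambda^2}{(\lambda+\omega-1)^3}}=1
\end{equation}
for some real $\alpha,\beta$ with $|\alpha|+|\beta|\le1$.
\end{theorem}
\begin{proof}
If $\lambda$ is such an eigenvalue, then \eqref{char} and Lemma \ref{lempar} give $1\in\Pi(\nu^2w_2(\lambda),\nu^3w_3(\lambda))$ for all $\nu>\mu$. This is a closed condition on $(\nu,\lambda)$, so \eqref{relation} is necessary.

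Conversely, let $\lambda_0$ satisfy \eqref{relation}. Take $A$ of order $3m+1$ with $g_{3l+1,3l+2}=\alpha^2\mu^2$ and $g_{3l+2,3l+4}=\beta^2\mu^3$ for $0\le l<m$, and with all other weights zero. Put $X=\alpha\sqrt{\mu^2w_2}$ and $Y=\beta\sqrt{\mu^3w_3}$. From \eqref{rec} we obtain $P_1=1$, $P_4=1-X^2-Y^2$ and
$$P_{3l+4}=(1-X^2-Y^2)P_{3l+1}-X^2Y^2P_{3l-2},\qquad l\ge1 .$$
This is the recurrence of the Chebyshev polynomials of the second kind, so
$$P_{3m+1}=\prod_{j=1}^m\Big(1-X^2-Y^2-2XY\cos\frac{j\pi}{m+1}\Big).$$
For $w_k=\nu^{-k}$ with $\nu>\mu$ we have $|X|+|Y|<1$, and so $\det(I-J/\nu)\ne0$. Since $\rho(J)$ is an eigenvalue of $J$, it follows that $\mu(A)\le\mu$.

Now let $w_k=w_k(\lambda)$. As $\lambda_0\ne0$, the square roots in \eqref{relation} extend analytically near $\lambda_0$. There the factor with $j=1$ tends uniformly to $1-(X+Y)^2$ as $m\to\infty$. This limit vanishes at $\lambda_0$. It does not vanish identically, because the rational function $(1-(X+Y)^2)(1-(X-Y)^2)$ tends to $1$ as $\lambda\to\infty$. Hurwitz's theorem gives eigenvalues that tend to $\lambda_0$.
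\end{proof}

\subsection{Convergence analysis}

To bound the spectral radius we must keep $1$ outside the parallelogram while $\lambda$ runs over a circle.

\begin{lem}\label{lemcircle}
Let $m_2,m_3>0$, and suppose that
\begin{equation}\label{cond}
-1<c<1,\qquad m_2<1,\qquad m_3<1,\qquad c\,(1+m_3)<1 .
\end{equation}
For $|u|=1$ put $\xi=(1+cu)/(1+c)$ and $z_k=m_k^k\,u\,\xi^{-k}$. Then $1\notin\Pi(z_2,z_3)$.
\end{lem}
\begin{proof}
If $c\le0$ or $u=1$, then $|\xi|\ge1$ and $\Pi$ lies in the open unit disc. If $u=-1$, then $z_k<0$ and $\Pi$ lies on the imaginary axis. By conjugation, there remains the case $0<c<1$ and $u=e^{\ii\theta}$ with $0<\theta<\pi$. Write
$$\xi e^{-\ii\theta/2}=\cos\frac\theta2-\ii\,\frac{1-c}{1+c}\sin\frac\theta2=Re^{-\ii\psi},\qquad R>0,\quad 0<\psi<\frac\theta2,$$
and define $\chi\in(0,\pi/4)$ by $\theta/2=\psi+2\chi$. Then $\xi=Re^{2\ii\chi}$, and we may take
$$\sqrt{z_2}=\frac{m_2}{R}e^{\ii\psi},\qquad \sqrt{z_3}=\Big(\frac{m_3}{R}\Big)^{3/2}e^{\ii(\psi-\chi)} .$$
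Since $R\sin2\chi=\frac{c}{1+c}\sin\theta$ and $R^2\sin2\psi=\frac{1-c}{1+c}\sin\theta$, the last inequality in \eqref{cond} gives
$$\frac{R}{m_3}>\frac{cR}{1-c}=\frac{\sin2\chi}{\sin2\psi}.$$
Suppose that $1=\alpha\sqrt{z_2}+\beta\sqrt{z_3}$ with real $\alpha,\beta$. Multiplying by $e^{-\ii(\psi-\chi)}$ or by $e^{-\ii\psi}$ and taking imaginary parts, we find
$$
|\alpha|\ge T:=\frac{R\,|\sin(\psi-\chi)|}{\sin\chi},\qquad
|\beta|=\Big(\frac{R}{m_3}\Big)^{3/2}\frac{\sin\psi}{\sin\chi}>\sqrt V,\qquad
V:=\frac{\sin\chi\cos^3\chi}{\sin\psi\cos^3\psi}.
$$
It suffices to prove $T+\sqrt V\ge1$, and we may assume $V<1$.

Put $a=\tan\chi$ and $b=\tan\psi$. From $R\cos\psi=\cos(\psi+2\chi)$ and the definition of $V$,
$$R=\frac{1-a^2-2ab}{1+a^2},\qquad V=\frac{a(1+b^2)^2}{b(1+a^2)^2}.$$
Expanding both sides verifies the identity
$$1-V=\frac{(b-a)R}{b}-\frac{a(b^2-a^2)^2}{b(1+a^2)^2}.$$
As $V<1$, it forces $b>a$. Hence $\psi>\chi$, and so $V\ge\sin\chi/\sin\psi$. Consequently
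$$1-V\le\frac{(b-a)R}{b}=\frac{T\sin\chi}{\sin\psi\cos\chi}\le2VT\le(1+\sqrt V)\,T .$$
Division by $1+\sqrt V$ gives $1-\sqrt V\le T$.
\end{proof}

\begin{lem}\label{lemcrit}
Let $\boldsymbol x$ be admissible for $A\in\mathcal Z(1,2)$, and let $r>|\omega-1|$. If $c=(\omega-1)/r$ and $m_k=(w_k(r)/x_k)^{1/k}$ satisfy \eqref{cond}, then $\rho(\Lw(A))<r$.
\end{lem}
\begin{proof}
For $\lambda=r/u$ with $|u|=1$ we have $w_k(\lambda)=w_k(r)u\xi^{-k}=x_kz_k$. By \eqref{char} and Lemmas \ref{lempar} and \ref{lemcircle}, no eigenvalue has modulus $r$. The same holds when $U_A$ is replaced by $sU_A$ with $0\le s\le1$, because $\boldsymbol x$ stays admissible. For $s=0$ all eigenvalues equal $1-\omega$. By continuity they remain in $|\lambda|<r$ up to $s=1$.
\end{proof}

We can now prove the main result. Put $\bar\rho(\omega,\mu)=\max\{\rho_2(\omega,\mu),\rho_3(\omega,\mu)\}$.

\begin{theorem}\label{thmmain}
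Let $\omega,\mu>0$. Every $A\in\mathcal Z(1,2)$ with $\mu(A)\le\mu$ satisfies
$$\rho(\Lw(A))\le\bar\rho(\omega,\mu).$$
For each $\mu$ there is such a matrix, of order $5$, for which equality holds for all $\omega$.
\end{theorem}
\begin{proof}
Let $r>\bar\rho(\omega,\mu)$. The product of the roots of \eqref{YV} shows that $r>|\omega-1|$. Put
\begin{equation}\label{cm}
c=\frac{\omega-1}{r},\qquad m_k=\mu\,w_k(r)^{1/k}=\frac{\omega\mu\,r^{1-1/k}}{r+\omega-1}.
\end{equation}
The substitution $\lambda=rz$ turns \eqref{YV} into $(z+c)^k-(1+c)^km_k^kz^{k-1}=0$. For $k=2,3$ this monic polynomial has all its roots in the open unit disc. It is therefore positive at $z=1$, which gives $m_k<1$. Lemma \ref{lemcubic} gives $(1-c)^3>c^3m_3^3$. Thus \eqref{cond} holds.

These inequalities are strict, so they persist when $\mu$ is replaced by a slightly larger $\nu$. Lemma \ref{lemcrit} with $x_k=\nu^{-k}$ now gives $\rho(\Lw(A))<r$, and the bound follows. If the only nonzero weights are $g_{12}=\mu^2$ and $g_{35}=\mu^3$, then $P_5=(1-\mu^2w_2)(1-\mu^3w_3)$. Hence $\mu(A)=\mu$ and equality holds.
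\end{proof}

\begin{theorem}\label{thmopt}
Let $0<\mu<1$.
\begin{enumerate}
\item[\emph{(i)}] SOR converges for all $A\in\mathcal M(1,2)$ with $\mu(A)\le\mu$ if and only if
$$0<\omega<\frac{2+\mu}{1+\mu}.$$
Hence it converges for all $A\in\mathcal M(1,2)$ if and only if $0<\omega\le3/2$.
\item[\emph{(ii)}] There is a unique $\tau\in(0,1)$ with $\mu=\tau^3(2+\tau)/(1+\tau+\tau^6)$. The minimum over $\omega$ of the worst-case radius $\bar\rho(\omega,\mu)$ is $\tau^6$, and it is attained at
$$\omega_*=1+\frac{\tau^6}{1+\tau}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
The preceding proof, applied to the extremal matrix, shows that $\bar\rho(\omega,\mu)<r$ if and only if the numbers \eqref{cm} satisfy \eqref{cond}. For $r=1$ we have $m_2=m_3=\mu$, and (i) follows.

For (ii), a solution $\tau$ exists by the intermediate value theorem. Put $d=\omega-1$ and $d_*=\omega_*-1$. For $0<r<1$ we have $m_3=r^{1/6}m_2$, so \eqref{cond} reads
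$$|d|<r,\qquad \mu(1+d)\sqrt r<r+d,\qquad \mu d(1+d)r^{2/3}<r^2-d^2 .$$
The second and third inequalities both become equalities at $(r,d)=(\tau^6,d_*)$. For $r=\tau^6$ the second requires $d>d_*$, and then the third fails. Hence $\bar\rho(\omega,\mu)\ge\tau^6$ for every $\omega$. For $d=d_*$ and $\tau^6<r<1$ all three hold, because $(r+d_*)r^{-1/2}$ and $(r^2-d_*^2)r^{-2/3}$ increase strictly for $r>d_*$. Hence $\bar\rho(\omega_*,\mu)=\tau^6$. Since $\tau^6$ is the minimum value, $\tau$ is unique.
\end{proof}

As $\mu\to1$ we have $\log\tau\sim\log\mu$, while $\bar\rho(1,\mu)=\mu^2$. In this limit $\omega_*$ triples the worst-case rate $-\log\bar\rho$ of the Gauss--Seidel iteration, and no factor does better.

\subsection{Other bandwidths}

Let $\Omega(l,q)$ be the supremum of the numbers $\omega_0$ such that SOR converges on all of $\mathcal M(l,q)$ for $0<\omega\le\omega_0$. Young's theory gives $\Omega(1,1)=2$, and Theorem \ref{thmopt} gives $\Omega(1,2)=3/2$. If the pure cycles of lengths $2,\dots,q+1$ were always the worst case, we would have $\Omega(1,q)\ge1+1/q$. This is false for every $q\ge3$, although $\Omega(1,q)-1$ does have order $1/q$.

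\begin{theorem}\label{thmband}
For $q\ge3$,
$$1+\frac1{6(q+1)}\le\Omega(1,q)<1+\frac1q .$$
\end{theorem}
\begin{proof}
Recall that $p=q+1$. For the upper bound let $\omega=1+1/q$ and $\lambda=e^{\eps z}$. Locally uniformly in $z$, as $\eps\to0^+$,
$$w_p=1-\delta_1z^2+O(\eps^3),\qquad w_2=1-\delta_2z+O(\eps^2),\qquad\text{where }\ \delta_1=\frac{q\eps^2}{2p},\quad \delta_2=\frac{(q-1)\eps}{p}.$$
Fix $\eta\in(0,1)$, and take $A$ of order $2p+2$ whose nonzero weights are
$$g_{1,p}=g_{p+3,2p+2}=1-\delta_1,\qquad g_{p+1,p+2}=1-\delta_2,\qquad g_{p,p+3}=\eta\delta_1^2\delta_2 .$$
With $X=1-(1-\delta_1)w_p$ and $Y=1-(1-\delta_2)w_2$, the successive values of $P_j$ are
$$1,\qquad X,\qquad XY,\qquad XY-\eta\delta_1^2\delta_2w_4,\qquad X^2Y-\eta\delta_1^2\delta_2w_4 .$$
For small $\eps$ they are positive at $\boldsymbol w=(1,\dots,1)$, so $A\in\mathcal M(1,q)$. Moreover,
$$P_{2p+2}(\boldsymbol w(e^{\eps z}))/(\delta_1^2\delta_2)\longrightarrow(1+z^2)^2(1+z)-\eta .$$
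For small $\eta$ the limit has the zeros $\ii\pm\sqrt{\eta(\ii-1)/8}+O(\eta)$, one of which has positive real part. By Hurwitz's theorem, $\rho(\Lw(A))>1$ for small $\eps$. For such an $A$ the inequality persists for slightly smaller $\omega$.

For the lower bound, Lemma \ref{lemSOR}(ii) allows us to assume $0<c=\omega-1\le1/(6p)$. As in Lemma \ref{lemcrit}, it suffices to show that no $A\in\mathcal M(1,q)$ has an SOR eigenvalue on the unit circle. The point $1$ is excluded since $A$ is nonsingular, so let $\lambda=e^{-\ii\theta}$ with $0<\theta\le\pi$. We use \eqref{vrec} with $\boldsymbol x=(1,\dots,1)$ and $z_k=e^{\ii\theta}\xi^{-k}$, where $\xi=(1+ce^{\ii\theta})/(1+c)$.

We have $0\le\arg\xi\le c\theta$. Also $|\xi|^2=1-\frac{4c}{(1+c)^2}\sin^2\frac\theta2$, and convexity gives
$$-\log|\xi|\le\sin^2\frac\theta2\,\log\frac{1+c}{1-c}\le\frac{c\,\theta^2}{2(1-c^2)} .$$
Put $a=5\theta/24$. Since $kc\le1/6$ and $1-c^2\ge24/25$, we obtain
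\begin{equation}\label{zk}
4a\le\arg z_k\le\pi,\qquad \log|z_k|\le2a^2,\qquad 2\le k\le p .
\end{equation}

Let $\mathcal C$ be the convex cone $\{\zeta:\re\zeta\ge a|\im\zeta|\}$. We claim that $1-z_ke^{-\zeta}\in\mathcal C$ for $\zeta\in\mathcal C$. Let $y=z_ke^{-\zeta}$, and let $\vartheta\in[0,\pi]$ be the modulus of its principal argument. By \eqref{zk}, $|\im\zeta|\ge4a-\vartheta$, so $\log|y|\le a\vartheta-2a^2$. Furthermore $\cos\vartheta+a\sin\vartheta\le e^{a\vartheta-\vartheta^2/2}$. Indeed, the logarithm of the left side has second derivative at most $-1$ up to the first zero, and the left side is nonpositive from there to $\pi$. Hence
$$\re y+a|\im y|=|y|(\cos\vartheta+a\sin\vartheta)\le e^{-(\vartheta-2a)^2/2}\le1,$$
which is the claim. Next, $\zeta\in\mathcal C$ implies
$$\log(1+\zeta)=\int_0^1\frac{\zeta+s|\zeta|^2}{|1+s\zeta|^2}\,ds\in\mathcal C .$$
Suppose that $v_i/v_{i-1}\in1+\mathcal C$ for all $i<j$. Then each $v_{j-1}/v_{j-k}$ has the form $e^{\zeta}$ with $\zeta\in\mathcal C$, and \eqref{vrec} gives $v_j/v_{j-1}\in1+\mathcal C$. By induction $v_N\ne0$.
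\end{proof}

With a second subdiagonal no over-relaxation is safe, in line with the known sharpness of Kahan's bound (\cite{NV}). If the nonzero entries of $J$ are $J_{12}=J_{23}=J_{31}=\mu$, the characteristic polynomial of $\Lw$ is $(\lambda+\omega-1)^3-\omega^3\mu^3\lambda$. It has a root in $(-\infty,-1]$ when $\omega\ge2/(1+\mu)$. Thus $\Omega(l,q)=1$ for $l\ge2$ and $q\ge1$.

\subsection{Application to the PSOR--PIA}

The first and last rows of $QB$ contribute only the Jacobi eigenvalue $0$ and the SOR eigenvalue $1-\omega$. We may therefore restrict all matrices to the indices $2,\dots,n-1$. On these indices write $D_B^{-1}B=I+E+F$, with $E$ subdiagonal and $F$ superdiagonal. Let $\Sigma=\operatorname{diag}((-1)^i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$, where $\gamma_i=B_{i+1,i+1}\in(0,1]$. Then
\begin{equation}\label{A}
A:=D_B^{-1}\Sigma QB\Sigma=(I+\Gamma F)(I-E-F)=(I-\Gamma FE)-E-(I-\Gamma)F-\Gamma F^2
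\end{equation}
has the same Jacobi and SOR spectral radii as $QB$.

For $1\le i\le n-1$ put
$$\sigma_i=\frac{h_{i-1}h_{i+1}}{(h_{i-1}+h_i)(h_i+h_{i+1})}\in[0,1),\qquad s_i=\frac1{1-\sigma_i}\ge1 .$$
By \eqref{entries}, $B_{ii}=h_{i-1}h_i(s_{i-1}+s_i)/(h_{i-1}+h_i)^2$. It follows that
\begin{equation}\label{kappa}
\kappa_i:=(FE)_{ii}=\frac{B_{i,i+1}B_{i+1,i}}{B_{ii}B_{i+1,i+1}}=\frac{\sigma_is_i^2}{(s_{i-1}+s_i)(s_i+s_{i+1})}\le\sigma_i .
\end{equation}
In particular $A\in\mathcal Z(1,2)$. Its cycle weights are
\begin{equation}\label{weights}
g_{i,i+1}=\frac{(1-\gamma_i)\kappa_i}{\Delta_i\Delta_{i+1}},\qquad
g_{i,i+2}=\frac{\gamma_i\kappa_i\kappa_{i+1}}{\Delta_i\Delta_{i+1}\Delta_{i+2}},\qquad \Delta_i=1-\gamma_i\kappa_i .
\end{equation}

\begin{theorem}\label{thmspline}
Let the knots be arbitrary, and put $\mu=\mu(QB)$.
\begin{enumerate}
\item[\emph{(i)}] The PSOR--PIA has spectral radius at most $\bar\rho(\omega,\mu)$. It converges for $0<\omega<(2+\mu)/(1+\mu)$, and its spectral radius at $\omega_*$ is at most $\tau^6$.
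\item[\emph{(ii)}] The PSOR--PIA converges for $0<\omega\le1.7$.
\end{enumerate}
\end{theorem}
\begin{proof}
We show that $(1,27/2)$ is admissible for $A$. This means that $A-\frac{25}2\Gamma F^2$ has positive leading principal minors. Fix $E$ and $F$, and let each $\gamma_i$ vary in $[0,1]$. The minors are affine in each $\gamma_i$, so it suffices to treat $\gamma_i\in\{0,1\}$.

Define $\hat A$ by the product formula in \eqref{A}, with the same $\Gamma$ and with
$$\hat E_{i,i-1}=\frac{h_i}{h_{i-1}+h_i},\qquad \hat F_{i,i+1}=\frac{h_{i-1}}{h_{i-1}+h_i}$$
in place of $E$ and $F$. Since $(\hat F\hat E)_{ii}=\sigma_i$, we have $\hat A\in\mathcal Z(1,2)$, and its weights $\hat g_{ij}$ are given by \eqref{weights} with $\sigma$ in place of $\kappa$. The positive vector with entries $(t_i-t_1)(t_n-t_i)$ is mapped by $I-\hat E-\hat F$ to the vector with entries $h_{i-1}h_i$. Its image under $\hat A$ is therefore positive, and $\hat A\in\mathcal M(1,2)$.

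It remains to check that $g_{i,i+1}\le\hat g_{i,i+1}$ and $\frac{27}2g_{i,i+2}\le\hat g_{i,i+2}$. The first inequality follows from \eqref{kappa}, and the second is trivial if $\gamma_i=0$. If $\gamma_i=1$, put $y=s_i$ and $z=s_{i+1}$. By \eqref{kappa} and the inequality of arithmetic and geometric means,
\begin{align*}
\frac{\hat g_{i,i+2}}{g_{i,i+2}}
&\ge\frac{\sigma_i(1-\kappa_i)}{\kappa_i(1-\sigma_i)}\cdot\frac{\sigma_{i+1}}{\kappa_{i+1}}
=\Big(1+s_{i-1}+z+\frac{s_{i-1}z}{y}\Big)\Big(1+\frac yz\Big)\Big(1+\frac{s_{i+2}}z\Big)\\
&\ge\Big(2+z+\frac zy\Big)\Big(\frac12+\frac12+\frac yz\Big)\Big(\frac12+\frac12+\frac1z\Big)
\ge27\Big(\frac{2z^2}{y}\cdot\frac y{4z}\cdot\frac1{4z}\Big)^{1/3}=\frac{27}2 .
\end{align*}

Thus $(1,27/2)$ is admissible. In particular $\mu<1$, as was shown in \cite{LQZ}, and (i) follows from Theorems \ref{thmmain} and \ref{thmopt}. By continuity $(1+\delta,27/2)$ is admissible for some $\delta>0$. In Lemma \ref{lemcrit} with $r=1$ this gives $m_2<1$ and $m_3=(2/27)^{1/3}<3/7$. Hence \eqref{cond} holds for $-1<c\le0.7$, which proves (ii).
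\end{proof}

The last theorem shows that $1.7$ cannot be replaced by $1.8$, and that \cite[Theorem 6]{LQZ} does not hold for all knots.

\begin{theorem}\label{thmneg}
There is a constant $C$ such that the following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[\emph{(i)}] For $n=5$ and $(h_1,\dots,h_4)=(1,\eps,3\eps,1)$, the PSOR--PIA diverges for every $\omega\ge1.8$.
\item[\emph{(ii)}] For $n=7$ and $(h_1,\dots,h_6)=(1,1,1,1,\eps,1)$, it diverges for $\omega=\omega_Y(\mu(QB))$.
\item[\emph{(iii)}] For the knots in \emph{(ii)}, $\rho(\Lw(QB))\ge1-C\eps$ for every $\omega>0$, whereas $\min_\omega\rho(\Lw(B))\le1-\sqrt\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a block on the indices $2,3,4$, the polynomial \eqref{char} is the cubic of Lemma \ref{lemcubic} with $c=\omega-1$, $\alpha=g_{23}+g_{34}$ and $\beta=g_{24}$. Factors $\omega>2$ are covered by Lemma \ref{lemSOR}(i).

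For (i), as $\eps\to0$,
$$(s_1,\dots,s_4)\to(1,4,\tfrac43,1),\qquad(\kappa_2,\kappa_3)\to(\tfrac9{20},\tfrac1{28}),\qquad(\gamma_2,\gamma_3)\to(1,0).$$
By \eqref{weights}, $\alpha\to\frac1{28}$ and $\beta\to\frac9{308}$. The function $\Phi(c;\frac1{28},\frac9{308})$ decreases on $[0.8,1]$ and is below $-10^{-3}$ at $c=0.8$. Lemma \ref{lemcubic} gives (i).

For (ii), $(s_1,\dots,s_4)\to(1,\frac43,\frac43,1)$, $s_5\sim1/(2\eps)$ and $s_6=1$. Therefore
$$\kappa_2,\kappa_3\to\tfrac1{14},\qquad\kappa_4\to0,\qquad1-\kappa_5=O(\eps),\qquad(\gamma_2,\gamma_3,\gamma_5)\to(\tfrac23,\tfrac7{12},\tfrac12).$$
The weights $g_{45},g_{35},g_{46}$ tend to $0$, and $(g_{23},g_{34},g_{24})\to(\frac3{115},\frac5{161},\frac3{805})$. Moreover, for some constant $K>0$,
\begin{equation}\label{g56}
g_{56}=1-\frac{1-\kappa_5}{1-\gamma_5\kappa_5}\ge1-K\eps .
\end{equation}
The limit of the characteristic polynomial thus has the cubic factor with $\alpha=\frac2{35}$ and $\beta=\frac3{805}$. The corresponding $\Phi$ decreases on $[0.95,1]$ and is below $-3\cdot10^{-4}$ at $c=0.95$. By continuity of the roots and compactness, the method diverges for all $\omega\in[1.95,2]$ once $\eps$ is small. Since $\mu(QB)^2\ge g_{56}\to1$, we have $\omega_Y(\mu(QB))\to2$, and (ii) follows.

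For the first part of (iii) we may now assume $\omega\le1.95$. Let
$$\varphi(r)=r+\omega-1-\omega\,\rho\big(D_A^{-1}(rL_A+U_A)\big),\qquad r>0 .$$
By the Perron--Frobenius theorem, every zero of $\varphi$ is an eigenvalue of $\Lw(A)$. Since $D_A^{-1}L_A$ is nilpotent, $\varphi(r)>0$ for large $r$. The block on the indices $5,6$ gives $\varphi(r)\le r+\omega-1-\omega\sqrt{rg_{56}}$. At $r=1-40K\omega\eps$, \eqref{g56} yields
$$\varphi(r)\le\omega\big(1-40K\eps-\sqrt{1-79K\eps}\,\big)<0$$
for small $\eps$. Hence there is a real eigenvalue larger than $1-80K\eps$.

Finally, $E+F$ is similar to the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\kappa_i}$. By \eqref{kappa},
$$2\sqrt{\kappa_i}\,|y_iy_{i+1}|\le\sqrt{\sigma_i}\Big(\frac{s_i\,y_i^2}{s_{i-1}+s_i}+\frac{s_i\,y_{i+1}^2}{s_i+s_{i+1}}\Big)$$
for real $y_i,y_{i+1}$. Summing over $i$ gives $\mu(B)\le\max_i\sqrt{\sigma_i}=1/(1+\eps)$. By Lemma \ref{lemSOR}(iii), the optimal SOR--PIA has spectral radius at most $1-\sqrt{1-\mu(B)^2}\le1-\sqrt\eps$.
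\end{proof}

\section{Numerical results}\label{sec4}

The numbers in this section are evaluations of the formulas above; no iteration was run. Table \ref{tab1} uses the values of $\mu(QB)$ reported in \cite{LQZ} for the duck outline and the chrysanthemum curve, together with one value close to $1$.

\begin{table}[ht]
\centering
\caption{Ends of the convergence intervals, relaxation factors, and worst-case spectral radii on $\mathcal M(1,2)$.}\label{tab1}
\begin{tabular}{ccccccc}
\toprule
$\mu$ & $2/(1+\mu)$ & $(2+\mu)/(1+\mu)$ & $\omega_Y$ & $\omega_*$ & $\bar\rho(1,\mu)$ & $\bar\rho(\omega_*,\mu)$\\
\midrule
0.3891 & 1.440 & 1.720 & 1.041 & 1.038 & 0.151 & 0.063\\
0.8762 & 1.066 & 1.533 & 1.350 & 1.287 & 0.768 & 0.547\\
0.9900 & 1.005 & 1.503 & 1.753 & 1.474 & 0.980 & 0.943\\
\bottomrule
\end{tabular}
\end{table}

Young's factor lies in the interval of Theorem \ref{thmopt} exactly when $\mu<(2+\mu)\sqrt{1-\mu^2}$, which holds for $\mu\le0.94$. All examples of \cite{LQZ} are in this range, so Theorem \ref{thmspline} explains the convergence observed there. The second row shows that Kahan's interval is too short to do so.

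For Examples 2 and 4--6, Table 1 of \cite{LQZ} lists PSOR--PIA radii above $0.10$, whereas our bound at $\omega_Y$ is below $0.08$. The same columns also conflict with the identity $\rho(\mathcal L_1(B))=\mu(B)^2$ for tridiagonal matrices: Example 4 has $0.3081$ against $0.5^2$. Rounding errors in the eigenvalues of large nonnormal matrices are the likely cause of both discrepancies.

\section{Conclusions}\label{sec5}

For M-matrices with one subdiagonal and two superdiagonals we have found the exact region of the SOR eigenvalues, the exact worst-case spectral radius, the sharp convergence interval and a minimax relaxation factor. None of these results assumes symmetry or consistent ordering. For the PSOR--PIA, the factor $\omega_*$ converges for all knots, whereas Young's factor does not. The factor $\omega_*$ is optimal for the class, and an individual matrix may have a better one. Two constants remain undetermined: the threshold for convergence on all cubic spline knots, which lies in $[1.7,1.8]$, and the value of $\Omega(1,q)$ for $q\ge3$.

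\begin{thebibliography}{99}
\bibitem{Survey} H. Lin, T. Maekawa, C. Deng. Survey on geometric iterative methods and their applications, Computer-Aided Design, 2018, 95: 40--51.
\bibitem{Lin2004} H. Lin, G. Wang, C. Dong. Constructing iterative non-uniform B-spline curve and surface to fit data points, Science in China: Series F, 2004, 47(3): 315--331.
\bibitem{LQZ} C. Liu, Y. Qiu, L. Zhang. Preconditioned geometric iterative methods for cubic B-spline interpolation curves, arXiv:2304.04511, 2023.
\bibitem{GJS} A. D. Gunawardena, S. K. Jain, L. Snyder. Modified iterative methods for consistent linear systems, Linear Algebra and its Applications, 1991, 154--156: 123--143.
\bibitem{Young} D. M. Young. Iterative methods for solving partial difference equations of elliptic type, Transactions of the American Mathematical Society, 1954, 76: 92--111.
\bibitem{Varga59} R. S. Varga. $p$-cyclic matrices: a generalization of the Young--Frankel successive overrelaxation scheme, Pacific Journal of Mathematics, 1959, 9(2): 617--628.
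\bibitem{NPV} W. Niethammer, J. de Pillis, R. S. Varga. Convergence of block iterative methods applied to sparse least-squares problems, Linear Algebra and its Applications, 1984, 58: 327--341.
\bibitem{HLV} A. Hadjidimos, X. Li, R. S. Varga. Application of the Schur--Cohn theorem to the precise convergence domain for a $p$-cyclic SOR iteration matrix, Electronic Transactions on Numerical Analysis, 2024, 60: A1--A14.
\bibitem{GP} L. Gemignani, F. Poloni. Comparison theorems for splittings of M-matrices in (block) Hessenberg form, arXiv:2106.10492, 2021.
\bibitem{Kahan} W. Kahan. Gauss--Seidel methods of solving large systems of linear equations, Ph.D. thesis, University of Toronto, 1958.
\bibitem{BP} A. Berman, R. J. Plemmons. Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.
\bibitem{JT} W. B. Jones, W. J. Thron. Continued Fractions: Analytic Theory and Applications, Addison-Wesley, 1980.
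\bibitem{HL} O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems, Communications in Mathematical Physics, 1972, 25: 190--232.
\bibitem{CS} M. Chudnovsky, P. Seymour. The roots of the independence polynomial of a clawfree graph, Journal of Combinatorial Theory, Series B, 2007, 97: 350--357.
\bibitem{NV} M. Neumann, R. S. Varga. On the sharpness of some upper bounds for the spectral radii of S.O.R. iteration matrices, Numerische Mathematik, 1980, 35: 69--79.
\end{thebibliography}

\end{document}
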